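\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}

\title{The Optimal Length of the Path Encoding\\ for Neural Architecture Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictor-based methods for neural architecture search (NAS) often describe a cell by its path encoding, which has one bit for each sequence of operations from the input to the output. The full encoding is exponentially long. White, Neiswanger and Savani showed that for a random cell with $n$ nodes and $k=n+O(1)$ expected edges, $n$ bits capture every path with probability $1-n^{-2}$. Later work treated other densities, but only up to a constant factor in the exponent of the length.

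We determine the shortest lossless truncation, with lower bounds that hold for every choice of retained paths. For polynomially small failure probability, we find its length up to a constant factor when $n\le k=O(n\ln^2 n)$, and we give a three-term expansion of its logarithm for all $n\le k=o(n^2)$. With $r$ operations, the optimal length in the original setting is $n^{(2\ln r+o(1))/\ln\ln n}$. We also show that $n$ bits stop being enough at the sharp threshold $k=\frac12\min(1,r/e)\,n\log_r n$, and that for sparse cells they withstand $(1+o(1))\log_r\ln n$ adversarial mutations and no more.
\end{abstract}

\section{Introduction}\label{sec:intro}

Neural architecture search (NAS) looks for a good network in a large space of candidates, each of which is costly to train. Many algorithms save on training by fitting a model that predicts the accuracy of unseen architectures. The input of this model is an encoding of a cell, which is a directed acyclic graph (DAG) whose nodes carry operations.

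The BANANAS algorithm of White, Neiswanger and Savani~\cite{bananas} introduced the \emph{path encoding}, which records the sequences of operations that occur along input-output paths. With $n$ nodes and $r$ operations it has $\Theta(r^n)$ bits, so it has to be truncated in large search spaces. The main theorem of~\cite{bananas} justifies truncation for very sparse cells: if a random cell has $k=n+c$ expected edges, then some set of $n$ features contains all of its paths with probability at least $1-n^{-2}$.

However, the theorem does not say how many features are needed, or how dense a cell can be before $n$ features fail. Its authors also point out that it does not apply to mutated cells, which are the ones a search algorithm mostly evaluates. A follow-up study~\cite{study} found that typical paths have length $\Theta(k/n)$. Since the number of features is exponential in the path length, this leaves a large gap.

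In this work, we answer all three questions. The length of the encoding is governed by the longest input-output path. Counting paths in expectation locates the relevant tail of this quantity when $k=O(n\ln^2n)$. For denser cells, long paths come in large clusters and the expected count is misleading. We compute the resulting correction, including its constant.

\medskip
\noindent\textbf{Our contributions.}
\begin{itemize}
\item We give matching upper and lower bounds on the length of a truncation that fails with probability at most $n^{-a}$, for every fixed $a>0$ and all $n\le k=o(n^2)$. They agree up to a constant factor whenever the optimal length is polynomial (Theorem~\ref{thm:main}).
\item We find the exponent of the optimal length for constant failure probability, and with it the sharp density threshold for an encoding of length $n$ (Theorem~\ref{thm:constant}).
\item We find the exponent of the optimal length when the encoding must cover every cell within $t\le\ln n$ mutations of the sample (Theorem~\ref{thm:mutation}).
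\end{itemize}

\section{Societal Implications}

Our results are mathematical and involve no data or trained models. They may help in choosing the input size of a predictor, and any wider effect depends on what the resulting networks are used for.

\section{Related Work}

\paragraph{Encodings for NAS.}
The strongest earlier result on truncation that we know of is due to White, Neiswanger, Nolen and Savani~\cite{study}. They study the share of the expected number of paths that comes from paths of length at most $x$. For $c>3$, they show that this share exceeds $1-c^{1-x}$ when $x>2eck/n$, and that it is small when $x<k/(2ecn)$. The two cutoffs differ by a factor of more than $36e^2$, and only truncation by length is considered. Our first moment estimates refine the count used in~\cite{bananas,study}. In particular, the upper bound in Corollary~\ref{cor:regimes}(i) can be obtained by optimizing their calculation.

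\paragraph{Random DAGs.}
Without labels or conditioning, a random cell is a Barak--Erd\H{o}s graph. Newman~\cite{newman} found the first-order length of its longest path; see~\cite{survey} for a survey that includes the sparse regime. Analogous first-order laws for random temporal graphs are in~\cite{temporal}. Mallein and Ramassamy~\cite{mr} proved that the growth rate of the longest path, for edge probability $p$, has the Brunet--Derrida correction $\pi^2/(2\ln^2p)$. There $n\to\infty$ first and $p\to0$ afterwards. The same constant appears in Theorem~\ref{thm:main}, which concerns the upper tail in the joint limit, and we use their theorem for our lower bounds in the densest regimes. The description of reachability by a birth process is classical~\cite{scc}, and the critical window for connecting the first node to the last is determined in~\cite{bckr}.

\paragraph{Second moment methods.}
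We restrict a second moment calculation to paths whose profile stays in a strip of logarithmic width. This idea comes from work on the mean-field distance model by Ding~\cite{ding}, Mathieu and Wilson~\cite{mw}, and Ding, Sun and Wilson~\cite{dsw}. The last paper also separates profiles that stay in a strip from profiles with sharp drops, as our upper bound does.

\section{Path Encoding Framework}\label{sec:framework}

We use the random cell of~\cite{bananas}. Throughout, $r\ge2$ is fixed and $n\to\infty$.

\begin{definition}
Let $p=2k/(n(n-1))$. The graph $G'$ has nodes $1,\dots,n$, contains each edge $(i,j)$ with $i<j$ independently with probability $p$, and has independent uniform node labels from $\{1,\dots,r\}$. It is \emph{valid} if it has a path from $1$ to $n$. The random cell $G=G_{n,k,r}$ is $G'$ conditioned on being valid.
\end{definition}

The \emph{word} of a path from $1$ to $n$ is the sequence of labels on its inner nodes. The path encoding has one bit per word, so a truncation is a set $\cS$ of words. We say that $\cS$ \emph{covers} a cell if it contains the word of every path from $1$ to $n$. A \emph{mutation} adds or deletes one forward edge, or changes one label.

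\begin{definition}
$M_t(\delta)$ is the least size of a set of words that, with probability at least $1-\delta$, covers every cell within $t$ mutations of $G$. We write $M(\delta)=M_0(\delta)$.
\end{definition}

In this notation, the theorem of~\cite{bananas} says that $M(n^{-2})\le n$ for $k=n+c$ and large $n$. Our results are stated in terms of
\[
N=n-2,\qquad \lambda=Np\sim\frac{2k}{n},\qquad s=\ln\frac1p,\qquad h=\min(\lambda,s),\qquad
\Phi(x)=x\ln\frac{x}{e\lambda}.
\]
The function $\Phi$ is an increasing bijection from $[\lambda,\infty)$ to $[-\lambda,\infty)$, and $\Phi^{-1}$ denotes the inverse of this branch.

\section{Analysis of the Encoding}\label{sec:analysis}

We first give the optimal length for polynomially small failure probability. Then we turn to constant failure probability, and finally to mutations.

\paragraph{Optimal truncation.}
The following is our main result.

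\begin{theorem}[\textbf{informal}]\label{thm:main}
Fix $a>0$, let $n\le k=o(n^2)$, and put $L=\Phi^{-1}(a\ln n-h)$. Then
\[
\log_r M(n^{-a})=L-\frac{\ln L}{2\ln(L/\lambda)}-\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{L}{s^2}+O(1).
\]
The upper bound is attained by keeping the shortest words.
\end{theorem}

Appendix~\ref{app:theory} makes the error terms precise and contains the proof. When $k=O(n\ln^2n)$ the third term is bounded, so the theorem gives $M(n^{-a})$ itself up to a constant factor. The leading term alone has the following consequences.

\begin{corollary}\label{cor:regimes}
Fix $a>0$ and let $n\le k=o(n^2)$.
\begin{enumerate}
\item[(i)] If $k=O(n)$, then $M(n^{-a})=n^{(a\ln r+o(1))/\ln\ln n}$.
\item[(ii)] If $k\sim\frac\gamma2\, n\ln n$ with $\gamma>0$ fixed, then $M(n^{-a})=n^{y\ln r+o(1)}$, where $y\ge\gamma$ solves
\begin{equation}\label{eq:y}
y\ln\frac{y}{e\gamma}+\min(\gamma,1)=a.
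\end{equation}
\item[(iii)] $M(n^{-a})=n^{o(1)}$ if and only if $k=o(n\ln n)$, and $M(n^{-a})=n^{O(1)}$ if and only if $k=O(n\ln n)$.
\end{enumerate}
\end{corollary}

For example, with $r=3$ the guarantee $M(n^{-2})\le n$ holds up to $k\approx0.019\,n\ln n$ and fails beyond that point.

\paragraph{The threshold for linear length.}
If we only ask that the failure probability tend to zero, then $n$ features last longer.

\begin{theorem}\label{thm:constant}
Let $n\le k=o(n^2)$. If $k/n\to\infty$, then for every fixed $\delta\in(0,1)$,
\[
\log_r M(\delta)=(1+o(1))\,\Phi^{-1}(-h).
\]
Moreover, fix $\eps>0$ and put $k^*=\frac12\min(1,r/e)\,n\log_r n$. If $k\le(1-\eps)k^*$, then some set of $n$ words covers $G$ with probability $1-o(1)$. If $k\ge(1+\eps)k^*$, then every set of $n$ words covers $G$ with probability $o(1)$.
\end{theorem}

The discussion in~\cite{study} suggests that length $n$ is enough for $k\le n\log n$. Theorem~\ref{thm:constant} confirms this order of magnitude for covering all paths, and supplies the correct constant. The case $r=2$ differs from the others because its threshold lies where $G'$ already has many input-output paths.

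\paragraph{Mutations.}
A search algorithm chooses which mutations to keep after looking at the cell. We therefore allow the mutations to be chosen by an adversary.

\begin{theorem}\label{thm:mutation}
Fix $a>0$, let $n\le k=o(n^2)$, and let $1\le t\le\ln n$. Then
\[
\log_r M_t(n^{-a})=(1+o(1))\,\Phi^{-1}\big((a+t-1)\ln n\big).
\]
In particular, if $k=O(n)$ and $t\sim\tau\log_r\ln n$ with $\tau>0$ fixed, then $M_t(n^{-a})=n^{\tau+o(1)}$.
\end{theorem}

Far more mutations can be tolerated when new edges are proposed at random, even if the parent cells are chosen adaptively. This needs only a first moment bound.

\begin{proposition}\label{prop:random}
Suppose that a search starts from $m$ samples of $G$. In each step it picks any cell generated so far and changes a label, deletes an edge, or flips a pair of nodes drawn uniformly and independently of the past. Suppose it draws at most $q$ pairs, and let $\lambda'=(1+q/k)\lambda$. For every integer $\ell\ge\lambda'$, the words of length less than $\ell$ cover all generated cells with probability at least
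$1-m(1+q/k)(e\lambda'/\ell)^\ell$.
\end{proposition}

Thus if $k\ge n$, $k+q=o(n\ln n)$ and $m=n^{O(1)}$, then $n^{o(1)}$ features cover the whole run with probability $1-n^{-a}$. Everything after Theorem~\ref{thm:main} is proved in Appendix~\ref{app:more}.

\section{Conclusion and Future Work}

We determined how far the path encoding of a random cell can be truncated without dropping any of its paths, over the range $n\le k=o(n^2)$ and under mutation. Our results are asymptotic, so they do not replace experiments on cells with a handful of nodes. They also concern which paths occur, and say nothing about which paths predict accuracy. Two natural next steps are to find the lower-order terms in Theorems~\ref{thm:constant} and~\ref{thm:mutation}, and to treat search spaces with fixed in-degree.

\begin{thebibliography}{99}
\bibitem{billingsley} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.
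\bibitem{bckr} G.~Blanchard, N.~Curien, K.~Krause, and A.~Reisach. A phase transition in Barak--Erd\H{o}s random graphs. arXiv:2512.05756, 2025.
\bibitem{temporal} N.~Broutin, N.~Kam\v{c}ev, and G.~Lugosi. Increasing paths in random temporal graphs. \emph{Ann. Appl. Probab.}, 34(6):5498--5521, 2024.
\bibitem{ding} J.~Ding. Scaling window for mean-field percolation of averages. \emph{Ann. Probab.}, 41, 2013.
\bibitem{dsw} J.~Ding, N.~Sun, and D.~B. Wilson. Supercritical minimum mean-weight cycles. arXiv:1504.00918, 2015.
\bibitem{survey} S.~Foss, T.~Konstantopoulos, B.~Mallein, and S.~Ramassamy. Last passage percolation and limit theorems in Barak--Erd\H{o}s directed random graphs and related models. arXiv:2312.02884, 2023.
\bibitem{kennedy} D.~P. Kennedy. Some martingales related to cumulative sum tests and single-server queues. \emph{Stochastic Process. Appl.}, 4, 1976.
\bibitem{mr} B.~Mallein and S.~Ramassamy. Barak--Erd\H{o}s graphs and the infinite-bin model. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57, 2021. arXiv:1610.04043.
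\bibitem{mw} C.~Mathieu and D.~B. Wilson. The min mean-weight cycle in a random network. arXiv:1201.3955, 2012.
\bibitem{mogulskii} A.~A. Mogulskii. Small deviations in a space of trajectories. \emph{Theory Probab. Appl.}, 19, 1974.
\bibitem{newman} C.~M. Newman. Chain lengths in certain random directed graphs. \emph{Random Structures Algorithms}, 3(3):243--253, 1992.
\bibitem{scc} K.~Simon, D.~Crippa, and F.~Collenberg. On the distribution of the transitive closure in a random acyclic digraph. In \emph{ESA}, 1993.
\bibitem{study} C.~White, W.~Neiswanger, S.~Nolen, and Y.~Savani. A study on encodings for neural architecture search. In \emph{NeurIPS}, 2020. arXiv:2007.04965.
\bibitem{bananas} C.~White, W.~Neiswanger, and Y.~Savani. BANANAS: Bayesian optimization with neural architectures for neural architecture search. In \emph{AAAI}, 2021. arXiv:1910.11858.
\end{thebibliography}

\appendix

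\section{Path Encoding Theory}\label{app:theory}

This appendix proves the main theorem, in the following form.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (formal).}
\emph{Fix $r\ge2$ and $a>0$, and let $k=k(n)$ satisfy $n\le k=o(n^2)$. Put
\[
L=\Phi^{-1}(a\ln n-h),\qquad \ell^*=L-\frac{\ln L}{2\ln(L/\lambda)},\qquad \Delta=\frac{\pi^2L}{2s^2}.
\]
For every $\eps>0$ there is a constant $C$ such that, for all large $n$,
\[
\big|\log_rM(n^{-a})-(\ell^*-\Delta)\big|\le C+\eps\Delta .
\]
The upper bound is attained by the set of all words below a certain length.}
\medskip

We first reduce the problem to the upper tail of the longest path. The term $\ell^*$ is where the expected number of longer paths in $G$ falls to about $n^{-a}$. The term $\Delta$ arises because a path that falls more than about $s$ nodes behind its average pace can be lengthened by a detour. Paths that never fall that far behind satisfy a second moment bound, and they make up a fraction of about $e^{-\Delta}$ of all paths.

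The letters $c$ and $C$ denote positive constants that may change from line to line. We often use that $\Phi'(x)=\ln(x/\lambda)$, that $\Phi''(x)=1/x$, and that $\Phi(x)\ge x-e\lambda$. Let $\mu_j$ be the expected number of paths from $1$ to $n$ in $G'$ with $j$ inner nodes, and put $\Psi(x)=\Phi(x)+\frac12\ln x$. By Stirling's formula, for $j\ge1$,
\begin{equation}\label{eq:mu}
\mu_j=\binom Nj p^{j+1}\le pe^{-\Psi(j)},\qquad\text{and}\qquad \mu_j\ge cpe^{-\Psi(j)}\ \text{ if } j^2\le N.
\end{equation}

\subsection{Depth and validity}

Let $D_t(G)$ be the largest number of inner nodes on an increasing path from $1$ to $n$ that has at most $t$ edges missing from $G$. We call $D=D_0$ the \emph{depth}, and set $D(G')=-\infty$ if $G'$ is not valid. With $\rho=\Pr(G'\text{ is valid})$, we have $\Pr(D(G)\ge\ell)=\Pr(D(G')\ge\ell)/\rho$.

\begin{lemma}\label{lem:reduction}
Let $\ell\ge1$ be an integer. If $\Pr(D_t(G)\ge\ell)\le\delta$, then $M_t(\delta)\le r^\ell$. Conversely, any set $\cS$ of words fails to cover some cell within $t$ mutations of $G$ with probability at least
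$\Pr(D_t(G)\ge\ell)(1-|\cS|r^{-\ell})$.
In particular, if $\Pr(D_t(G)\ge\ell)>2\delta$, then $M_t(\delta)\ge r^{\ell-1}$.
\end{lemma}

\begin{proof}[\textbf{Proof.}]
There are fewer than $r^\ell$ words of length less than $\ell$, and they cover all the cells in question when $D_t(G)<\ell$. For the converse, condition on the edges of $G$ and choose a path attaining $D_t(G)$. Validity depends only on the edges, so the word of this path is uniform among the words of its length. If that length is at least $\ell$, the word lies in $\cS$ with probability at most $|\cS|r^{-\ell}$.
\end{proof}

The remaining lemmas concern $G'$ with arbitrary $N$ and $p$. They do not assume $k\ge n$, so we can apply them to induced subgraphs.

\begin{lemma}\label{lem:reach}
\emph{(a)} Let $1\le K\le1/p$ be an integer, let $z>0$, and let $pb\ge\ln K+2+z$. With probability at least $1-2/z^2$, at least $K$ of the nodes $1,\dots,b+1$ are reachable from node $1$, counting node $1$ itself.

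\emph{(b)} We have $cpe^h\le\rho\le pe^h$ for an absolute constant $c>0$.

\emph{(c)} If $p\to0$ and $\lambda\ge2s$, then $\rho\to1$.
\end{lemma}

\begin{proof}[\textbf{Proof.}]
(a) Reveal the nodes in order. When $y$ nodes have been reached, the wait for the next is geometric with parameter $1-(1-p)^y\ge1-e^{-py}$. Its mean is at most $1+1/(py)$, and its variance is at most $e^{-py}/(1-e^{-py})^2\le(py)^{-2}$. These waits are independent. Their sum over $1\le y<K$ has mean at most $(\ln K+2)/p$ and variance at most $2/p^2$. Apply Chebyshev's inequality.

(b) We have $\rho\le\sum_j\mu_j\le pe^\lambda$ and $\rho\le1=pe^s$. If $h<4$, the lower bound follows from $\rho\ge p$. Otherwise apply (a) with $b=N$, $z=2$ and $K=\lfloor e^{h-4}\rfloor$. Given $K$ reached nodes, one of them has an edge to node $n$ with probability $1-(1-p)^K\ge pK/2$.

(c) By (a), with probability $1-o(1)$ we reach $\lfloor1/p\rfloor$ nodes using the first $\lceil1.5s/p\rceil$ inner nodes. At least $0.4s/p$ inner nodes remain. Each of them, independently and with probability at least $p/2$, has an edge from the reached set and an edge to node $n$.
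\end{proof}

\subsection{Random walk estimates}

A path is determined by its endpoints and its set of inner nodes. For $V\subseteq[b]=\{1,\dots,b\}$ and $\theta\in(0,1)$, we call $V$ \emph{$(\theta,w)$-balanced} if
\[
\big|\,|V\cap I|-\theta|I|\,\big|\le w\qquad\text{for every interval }I\subseteq[b].
\]
Equivalently, the walk $X_j=|V\cap[j]|-\theta j$, $0\le j\le b$, has range at most $w$.

Given $T\ge1$, let $d=\lceil Tw^2/\theta\rceil$. The \emph{windows} are the first $\lfloor b/d\rfloor$ consecutive intervals of length $d$. A window is \emph{sparse} if it contains two points of $V$ such that the interval $I$ strictly between them satisfies
\[
\theta|I|\ge w^{3/2}\qquad\text{and}\qquad|V\cap I|\le\theta|I|-w.
\]
Let $Z(V)$ be the number of sparse windows. Parts (a) and (b) of the next lemma are small deviation estimates in the style of~\cite{mogulskii}.

\begin{lemma}\label{lem:walk}
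For every $\eps\in(0,1)$ there are $C_\eps\ge3$, $T\ge1$ and $\eta\in(0,1)$ such that the following holds for all $w\ge C_\eps$, $\theta\le1/C_\eps$ and $b$. Let $V$ contain each element of $[b]$ independently with probability $\theta$, and put $v=\theta b$ and $\chi=\pi^2/(2w^2)$.
\begin{enumerate}
\item[(a)] $\Pr(V\text{ is balanced})\le C_\eps e^{-(1-\eps)\chi v}$.
\item[(b)] Let $\ell$ be an integer. If $\ell=v$, or if $v\ge w^2$ and $0\le v-\ell\le(1-\eps)w$, then
\[
\Pr(V\text{ is balanced}\mid|V|=\ell)\ge C_\eps^{-1}e^{-(1+\eps)\chi v}.
\]
\item[(c)] If $v$ is an integer, then $\E[\eta^{Z(V)}\mid|V|=v]\le C_\eps e^{-(1-\eps)\chi v}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof.}]
We use three classical facts, the first two in the limit $w\to\infty$, $\theta\to0$.
\begin{enumerate}
\item[(F1)] The process $X_{\lfloor uw^2/\theta\rfloor}/w$ converges weakly to standard Brownian motion $W_u$ on bounded time intervals.
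\item[(F2)] Suppose $\theta j\to\infty$. Then $\Pr(X_j=x)=O((\theta j)^{-1/2})$ uniformly in $x$, and this order is exact for attainable $x=O(\sqrt{\theta j})$. Conditioned on such a value, $(X_{\lfloor uj\rfloor}-ux)/\sqrt{\theta j}$, $0\le u\le1$, converges to a standard Brownian bridge. These are the binomial local limit theorem and the invariance principle for sampling without replacement~\cite[Section 24]{billingsley}.
\item[(F3)] Let $U$ be an open interval of length $y$, and let $U'\subset U$ be a nondegenerate compact interval. For $T\ge1$, Brownian motion stays in $U$ until time $T$ with probability at most $Ce^{-\pi^2T/(2y^2)}$. From any starting point in $U'$, it does so and ends in the interior of $U'$ with probability at least $ce^{-\pi^2T/(2y^2)}$. The constants depend only on $U$ and $U'$.
\end{enumerate}
Each part uses its own value of $T$. The value in the statement is the one from (c).

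(a) For any fixed $y>1$, a trajectory from $0$ with range at most $1$ lies in one of finitely many open intervals of length $y$. By (F3), for large $T$ the range of $W$ on $[0,T]$ is at most $1$ with probability less than $e^{-(1-\eps/2)\pi^2T/2}$. This event is closed, so by (F1) the same bound holds for the walk to have range at most $w$ in one window, once $w$ is large and $\theta$ is small. Multiply over the at least $(1-o(1))v/(Tw^2)-1$ independent windows.

(b) If the claim fails, there is a sequence with $w\to\infty$ and $\theta\to0$ along which the probability is $o(e^{-(1+\eps)\chi v})$. We may assume that $v/w^2\to\tau\in[0,\infty]$ and that $(v-\ell)/w$ converges.

If $\tau=0$, then $\ell=v$ and the probability tends to $1$. Indeed, every $\ell$-set is balanced when $\ell\le w$, and otherwise the range is of order $\sqrt v=o(w)$ by (F2). If $0<\tau<\infty$, the rescaled conditioned walk converges to a Brownian bridge from $0$ to a point of $[-1+\eps,0]$. This bridge has range less than $1$ with positive probability. Both cases give a contradiction.

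Suppose $\tau=\infty$. Take $U=(-1+\eps/2,\eps/2)$ and $U'=[-1+\eps,0]$. Choose $T$ so that the lower bound in (F3) exceeds $2e^{-(1+\eps)\pi^2T/2}$. By (F1) and compactness of $U'$, from any point of $wU'$ the walk stays in $wU$ for one window and ends in $wU'$ with probability at least $e^{-(1+\eps)\pi^2T/2}$. Use this for all windows but the last. Between $d$ and $2d$ steps remain. By (F2), in these steps the walk stays in $wU$ and ends exactly at $\ell-v\in wU'$ with probability at least $c/w$. Hence
\[
\Pr(V\text{ is balanced and }|V|=\ell)\ge(c/w)\,e^{-(1+\eps)\chi v}.
\]
Since $\Pr(|V|=\ell)\le C/w$, this is again a contradiction.

(c) Choose $\alpha\in(0,\pi/2)$ so small that $\omega=\pi-2\alpha$ satisfies $\omega^2>(1-\eps/2)\pi^2$, and put $\kappa=\omega\cot\alpha$. Let $\overline W$ be the running maximum of $W$, and let $Y=\overline W-W$. Consider the process
\[
\exp\big(-\kappa\overline W_u+\omega^2u/2\big)\sin(\alpha+\omega Y_u),
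\]
which is of the type studied in~\cite{kennedy}. In It\^o's formula the $du$ terms cancel. The $d\overline W$ term is supported on $\{Y=0\}$, where it vanishes because $\kappa\sin\alpha=\omega\cos\alpha$. So the process, stopped when $Y$ leaves $[0,1]$, is a bounded positive martingale on $[0,T]$. When $Y\le1$, the sine is at least $\sin\alpha$ and $W\ge\overline W-1$. Therefore
\[
\E\big[e^{-\kappa W_T};\ Y\le1\text{ on }[0,T]\big]\le e^{\kappa-\omega^2T/2}.
\]
Choose $T$ large and then $\eta$ small, so that $e^{\kappa-\omega^2T/2}+\eta\,\E e^{-\kappa W_T}<e^{-(1-\eps/2)\pi^2T/2}$.

Couple the walk with $W$ so that the convergence in (F1) is almost surely uniform on $[0,T]$. The gaps of $V$ in the first window are then $o(d)$, since a gap of order $d$ makes $X$ drop by order $w^2$. If $Y$ exceeds $1$, then $W_u-W_{u'}>1$ for some $0<u<u'<T$. There are points of $V$ at rescaled times $u+o(1)$ and $u'+o(1)$, so the first window is eventually sparse. The variables $e^{-\kappa X_d/w}$ have bounded second moments and are thus uniformly integrable. It follows that, for large $w$ and small $\theta$,
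\[
g:=\E\big[e^{-\kappa X_d/w}\,\eta^{\mathbf 1\{\text{the first window is sparse}\}}\big]\le e^{-(1-\eps/2)\pi^2T/2}.
\]

If $b<d$, the claim holds by taking $C_\eps$ large. Otherwise, on the event $X_b=0$ we insert the factor $e^{-\kappa X_b/w}=1$. We split it over the first $\lfloor b/d\rfloor-1$ windows and the remaining $j\in[d,2d)$ steps. For every $x$ we have $e^{-\kappa x/w}\Pr(X_j=x)\le C/w$, because the left side is the bounded quantity $\E e^{-\kappa X_j/w}$ times a point probability of a binomial variable with variance of order $w^2$. By independence,
\[
\E[\eta^{Z(V)};\,X_b=0]\le(C/w)\,g^{\lfloor b/d\rfloor-1}.
\]
Divide by $\Pr(X_b=0)\ge c/\sqrt v$. The factor $\sqrt v/w$ is absorbed on replacing $\eps/2$ by $\eps$ in the exponent.
\end{proof}

\subsection{Finding long paths}

Let $J$ be an interval of $b$ nodes of $G'$. Let $A$ and $B$ be nonempty sets of nodes lying before and after $J$, respectively, with $K=\max(|A|,|B|)\le1/p$. An \emph{$\ell$-crossing} is a path from $A$ to $B$ with exactly $\ell$ inner nodes, all in $J$. It is \emph{balanced} if its inner nodes form a $(\theta,w)$-balanced subset of $J$. The next lemma is the main tool for our lower bounds.

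\begin{lemma}\label{lem:second}
Let $\eps,w,\theta,\chi$ be as in Lemma~\ref{lem:walk}, with $\theta^2b\le1$. Let $\nu$ be the expected number of balanced $\ell$-crossings in $G'$, and put
\[
R=\max\Big\{1,\Big(\frac{ep}{\theta}\,e^{-(1-\eps)\chi}\Big)^{\ell}\Big\},\qquad
\Lambda=C_\eps(\ell+2)^3e^{w+1}.
\]
If $p\Lambda\le1$, then $G'$ has an $\ell$-crossing with probability at least $\nu/(\nu+1+11Kp\Lambda^2R)$. If also $K=1$, the probability is at least $\nu/(1+2p\Lambda R)$.
\end{lemma}

\begin{proof}[\textbf{Proof.}]
Fix a potential balanced crossing $P$. We bound
$\Sigma=\sum_Qp^{|E(Q)\setminus E(P)|}$,
where the sum is over the potential balanced crossings $Q\ne P$ that share a node with $P$.

Cut $Q$ at every node it shares with $P$, and discard the pieces that are edges of $P$. What remains is a set of \emph{detours} with both ends on $P$, at most one \emph{head} from $A\setminus P$ to $P$, and at most one \emph{tail} from $P$ to $B\setminus P$. At least one piece remains. The pieces determine $Q$, and their edges are exactly $E(Q)\setminus E(P)$. The \emph{type} of a piece consists of its two ends and its number $j$ of inner nodes. There are at most $(\ell+2)^3$ types of detour, and at most $(K-1)(\ell+2)^2$ types each of head and tail.

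Fix a type, and let $I$ be the part of $J$ strictly between its ends. The inner nodes of the piece are all the nodes of $Q$ in $I$. They form a balanced subset of $I$, and in particular $\theta|I|\le j+w$. By Lemma~\ref{lem:walk}(a), the number of balanced $j$-subsets of $I$ is at most
$\theta^{-j}(1-\theta)^{-|I|}C_\eps e^{-(1-\eps)\chi\theta|I|}$.
We have $(1-\theta)^{-|I|}\le e^{\theta|I|+1}$ and $\chi<1$. Each piece of this type has weight $p^{j+1}$, so their total weight is at most
\[
C_\eps\,p\Big(\frac p\theta\Big)^je^{1+(1-(1-\eps)\chi)\theta|I|}
\le C_\eps\,p\,e^{w+1}\Big(\frac{ep}{\theta}\,e^{-(1-\eps)\chi}\Big)^j.
\]
The values of $j$ over the pieces of $Q$ sum to at most $\ell$, so the $j$th powers multiply to at most $R$. Summing over the nonempty sets of types gives
\[
\Sigma\le R\big[(1+(K-1)p\Lambda)^2e^{p\Lambda}-1\big].
\]
Since $e^{p\Lambda}\le1+2p\Lambda\le3$ and $Kp\le1$, this is at most $11Kp\Lambda^2R$. For $K=1$ it is at most $2p\Lambda R$.

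The crossings disjoint from $P$ have total weight at most $\nu$, and there are none if $K=1$. So the second moment of the number of balanced crossings is at most $\nu(\nu+1+11Kp\Lambda^2R)$, and at most $\nu(1+2p\Lambda R)$ if $K=1$. The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

A narrow strip gives a cruder bound that is easier to apply.

\begin{lemma}\label{lem:crude}
Suppose $p\to0$, $1\le\ell=O(s^{5/2})$ and $\ell^2/b\to0$. Put $R_0=(epb/\ell)^\ell$. Then $G'$ has an $\ell$-crossing with probability at least $1/(1+\xi)$, where
\[
\xi=e^{O(s^{5/6})}\Big(\frac1{|A||B|\,pR_0}+\frac1{\min(|A|,|B|)}\Big).
\]
\end{lemma}

\begin{proof}[\textbf{Proof.}]
Apply Lemma~\ref{lem:second} with $\eps=1/2$, $\theta=\ell/b$ and $w=s^{5/6}$. Then $\Lambda=e^{O(w)}$, $R\le1+R_0$ and $\chi\ell=O(w)$. Lemma~\ref{lem:walk}(b) and Stirling's formula give $\nu\ge e^{-O(w)}|A||B|\,pR_0$. Finally, $1+11Kp\Lambda^2R\le e^{O(w)}(1+KpR_0)$.
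\end{proof}

\begin{lemma}\label{lem:likely}
Fix $\eps\in(0,1]$. Suppose $p\to0$ and $\lambda=O(s^2)$. If $\ell\ge\lambda$ is an integer with $\Phi(\ell)\le-(1+\eps)s$, then $\Pr(D(G')\ge\ell)\to1$.
\end{lemma}

\begin{proof}[\textbf{Proof.}]
The hypothesis implies $\lambda\ge s$ and $\ell\le e\lambda$. Put $\zeta=\eps/30$ and $K=\lfloor e^{\zeta s}\rfloor$. Reserve $\lceil2\zeta s/p\rceil$ inner nodes at each end, and let $J$ consist of the other inner nodes. By Lemma~\ref{lem:reach}(a) and its mirror image, with probability $1-o(1)$ there is a set $A$ of $K$ nodes before $J$ that are reachable from node $1$, and a set $B$ of $K$ nodes after $J$ from which node $n$ is reachable. They can be chosen without looking at any edge that meets $J$. Since $pb\ge\lambda-5\zeta s$,
\[
R_0\ge e^{-\Phi(\ell)}(1-5\zeta s/\lambda)^{e\lambda}\ge e^{(1+\eps-10e\zeta)s}\ge1/p.
\]
So Lemma~\ref{lem:crude} applies with $\xi\le e^{o(s)}/K\to0$.
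\end{proof}

For the densest cells we need the following known result.

\begin{theorem}[Newman~\cite{newman}; Mallein and Ramassamy~\cite{mr}]\label{thm:mr}
Let $F_b$ be the largest number of nodes on a path, with arbitrary endpoints, in the random DAG with $b$ nodes and edge probability $p$. For fixed $p$, the ratio $F_b/b$ converges almost surely to a constant $\Gamma(p)$. As $p\to0$,
\[
\Gamma(p)=ep\Big(1-\frac{\pi^2+o(1)}{2s^2}\Big).
\]
\end{theorem}

\begin{lemma}\label{lem:dense}
Suppose $p\to0$ and $\lambda/s\to\infty$. Then, uniformly in $z>0$,
\[
\Pr(D(G')\le e\lambda-z)\le\frac1z\Big((1+o(1))\frac{\pi^2e\lambda}{2s^2}+O(s)\Big)+o(1).
\]
\end{lemma}

\begin{proof}[\textbf{Proof.}]
Reserve $\lceil2s/p\rceil$ inner nodes at each end. Let $F$ be the largest number of nodes on a path within the other $b$ inner nodes, where $pb=\lambda-O(s)$. The sequence $\E F_b$ is subadditive in $b$, so $\E F\ge\Gamma(p)b$. On the other hand,
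\[
\Pr(F\ge j)\le\binom Njp^{j-1}\le e^{s-\Phi(j)}\le e^{s-(j-e\lambda)},
\]
which gives $\E(F-e\lambda)_+\le s+1$. Hence
\[
\E(e\lambda-F)_+=e\lambda-\E F+\E(F-e\lambda)_+\le(1+o(1))\frac{\pi^2e\lambda}{2s^2}+O(s).
\]
Choose a path attaining $F$, using only the edges among these $b$ nodes. By Lemma~\ref{lem:reach}(c), with probability $1-o(1)$ it extends through the reserved nodes to nodes $1$ and $n$. In that case $D(G')\ge F$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{The optimal length}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}.}]
Since $k\ge n$, we have $\lambda\ge1$ and $s\le\ln n$. Put $a_0=\min(a,1)$, $\varphi(x)=x\ln x-x+1$ and $\beta=\ln(L/\lambda)$. Then
\[
\lambda\varphi(L/\lambda)=\Phi(L)+\lambda=a\ln n+\lambda-h\ge a_0\lambda,
\]
so $\beta\ge\beta_0$ for a constant $\beta_0=\beta_0(a)>0$. Also $L\ln L\ge\Phi(L)+L\ge a\ln n$, so $L\to\infty$. From $\Phi(x)\ge x-e\lambda$, and from $\Phi(e\lambda)=0$ and $\Phi'\ge\beta_0$ on $[L,\infty)$, we get
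\begin{equation}\label{eq:Lrange}
e\lambda-s/\beta_0\le L\le e\lambda+a\ln n.
\end{equation}
Taylor's formula gives $\Psi(\ell^*)=\Phi(L)+o(1)$. By~\eqref{eq:mu} and Lemma~\ref{lem:reach}(b),
\begin{equation}\label{eq:key}
\frac{\mu_j}{\rho}\le Cn^{-a}e^{\Psi(\ell^*)-\Psi(j)},\qquad\text{and}\qquad
\frac{\mu_j}{\rho}\ge cn^{-a}e^{\Psi(\ell^*)-\Psi(j)}\ \text{ if }j^2\le N.
\end{equation}
On $[e^{-\beta_0/2}L,\infty)$ we have $\Psi'\ge\beta_0/2$, so these bounds decay geometrically there.

If the theorem fails for some $\eps$, then the error minus $\eps\Delta$ tends to infinity along a subsequence. It therefore suffices to treat the following two cases, and to pass to further subsequences within them. In each case Lemma~\ref{lem:reduction} turns our bounds on $D(G)$ into the required bounds on $M(n^{-a})$.

\paragraph{Case 1: $\lambda=O(s^2)$.}
Here $s\sim\ln n$, $L=O(s^2)$ and $\Delta=O(1)$. Summing~\eqref{eq:key} shows that $\Pr(D(G)\ge\ell^*+u)\le n^{-a}$ for a large constant $u$. This is the upper bound.

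For the lower bound, let $\ell=\lfloor\ell^*\rfloor-u$ with $u$ a fixed positive integer. Apply Lemma~\ref{lem:second} with $A=\{1\}$, $B=\{n\}$, $b=N$, $\eps=1/2$, $\theta=\ell/N$ and $w=a_0s/2$. By convexity, $\Phi(\ell)\ge\Phi(L)-\beta(L-\ell)\ge\Phi(L)-O(\ln L)$. Since $pe^h\le1$,
\[
pR\le\max(p,pe^{-\Phi(\ell)})\le n^{-a_0+o(1)},\qquad \Lambda=n^{a_0/2+o(1)}.
\]
Thus $p\Lambda R\to0$. As $\chi\ell=O(1)$, Lemma~\ref{lem:walk}(b) gives $\nu\ge c\mu_\ell$. By~\eqref{eq:key}, for large $n$,
\[
\Pr(D(G)\ge\ell)\ge\frac{\nu}{2\rho}\ge c\,n^{-a}e^{\beta_0u/2},
\]
with $c$ independent of $u$. For large $u$ this exceeds $2n^{-a}$.

\paragraph{Case 2: $\lambda/s^2\to\infty$.}
Now $\ln n=s+\ln\lambda+o(1)=o(\lambda/s)$. By~\eqref{eq:Lrange}, both $L$ and $\ell^*$ equal $e\lambda+O(\ln n)$. Moreover $\Delta\to\infty$, $\Delta=o(\lambda/s)$, and $\Phi'(x)$ and $\Psi'(x)$ tend to $1$ whenever $x\sim e\lambda$. Fix $0<\eps<a_0/5$.

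\medskip
\emph{Upper bound.}
Let $j$ be an integer with $|j-\ell^*|\le\Delta$. Apply Lemma~\ref{lem:walk} with $b=N$, $w=(1+\eps)s$ and $\theta=j/N=ep(1+o(1/s))$. Consider a path from $1$ to $n$ whose set $V$ of inner nodes has size $j$.

In each sparse window of $V$, choose an interval $I$ as in the definition, and put $\lambda'=p|I|$. Then
\[
cs^{3/2}\le\lambda'\le Cs^2\qquad\text{and}\qquad|V\cap I|\le e\lambda'-(1+\eps-o(1))s.
\]
The integer $\ell'=\lceil e\lambda'-(1+\eps/2)s\rceil$ exceeds both $|V\cap I|$ and $\lambda'$, and it satisfies
\[
\ell'\ln\frac{\ell'}{e\lambda'}=-(1+\eps/2+o(1))s.
\]
Apply Lemma~\ref{lem:likely} to the subgraph on $I$ and its two neighbors, which belong to $V$. With probability at least $1-\eta$, these neighbors are joined by a path with at least $\ell'$ inner nodes. This holds uniformly in $j$ and $I$ for large $n$, since the lemma applies to every sequence of such choices. Splicing that path into ours gives $D(G')>j$.

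These events use disjoint sets of edges for different windows. Conditioning on the presence of our path only makes them more likely. A union bound over $V$ and Lemma~\ref{lem:walk}(c) give
\[
\Pr(D(G')=j)\le\sum_{|V|=j}p^{j+1}\eta^{Z(V)}\le C\mu_je^{-(1-\eps)\chi j}\le C\mu_je^{-(1-4\eps)\Delta}.
\]
For $j>\ell^*+\Delta$ we use $\Pr(D(G')=j)\le\mu_j$ instead. Summing with~\eqref{eq:key},
\[
\Pr\big(D(G)\ge\ell^*-(1-5\eps)\Delta\big)\le Cn^{-a}\big(e^{-(\eps-o(1))\Delta}+e^{-(1-o(1))\Delta}\big)=o(n^{-a}).
\]

\medskip
\emph{Lower bound when $\lambda=O(s^3)$.}
Here $s\sim\ln n$ and $h=s$, so $\ell^*=e\lambda+(a-1+o(1))s$. Take $w=(1-\eps)s$, so that $\chi L=(1-\eps)^{-2}\Delta=O(s)$. Fix $\zeta\in(0,\eps)$ such that $\zeta\chi L\le\eps s/3$ for large $n$, and set
\[
\ell=\lfloor\ell^*-(1+2\zeta)\chi L\rfloor,\qquad\theta=\max(\ell/N,\ ep\,e^{-\chi}),\qquad v=\theta N\sim L.
\]
We apply Lemmas~\ref{lem:walk} and~\ref{lem:second} with $\zeta$ in place of $\eps$, and with $A=\{1\}$, $B=\{n\}$ and $b=N$. Since $e\lambda e^{-\chi}=e\lambda-\chi L+o(s)$,
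\[
0\le v-\ell\le(1-a_0)s+2\zeta\chi L+o(s)\le(1-3\eps)s\le(1-\zeta)w.
\]
Also $v\ge w^2$, so Lemma~\ref{lem:walk}(b) gives $\nu\ge c\mu_\ell e^{-(1+\zeta)\chi v}$. The choice of $\theta$ gives $R\le e^{\zeta\chi\ell}\le e^{\eps s/3}$, while $p\Lambda=e^{-\eps s+o(s)}$. Thus $p\Lambda R\to0$, and by~\eqref{eq:key},
\[
\Pr(D(G)\ge\ell)\ge\frac{\nu}{2\rho}\ge n^{-a}e^{(\zeta-o(1))\chi L}>2n^{-a}.
\]
Here $\ell\ge\ell^*-(1+O(\eps))\Delta-1$, as required.

\medskip
\emph{Lower bound when $\lambda/s^3\to\infty$.}
Here $\ln n=s+\ln\lambda+o(1)=o(\Delta)$, so $\ell^*=e\lambda+o(\Delta)$. Lemma~\ref{lem:dense} with $z=(1+\eps)\Delta$ gives
\[
\Pr\big(D(G)\ge\ell^*-(1+2\eps)\Delta\big)\ge\frac{\eps}{1+\eps}-o(1)>2n^{-a}.
\]
Since $\eps$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Additional Proofs and Details}\label{app:more}

We prove the remaining statements of Section~\ref{sec:analysis} in order, passing to subsequences when we distinguish cases.

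\subsection{Explicit regimes}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:regimes}.}]
Since $s\to\infty$, $L\to\infty$ and $\beta\ge\beta_0$, Theorem~\ref{thm:main} gives $\log_rM(n^{-a})\sim L$. If $\lambda=O(1)$, then $L\ln L\sim a\ln n$, which proves (i). If $\lambda\sim\gamma\ln n$, then dividing $\Phi(L)=a\ln n-h$ by $\ln n$ shows that $L/\ln n\to y$, which proves (ii). If $\lambda=o(\ln n)$, then $\Phi(\eps\ln n)/\ln n\to\infty$ for every fixed $\eps>0$, so $L=o(\ln n)$. Together with $\lambda\le L\le e\lambda+a\ln n$, this proves (iii).
\end{proof}

\subsection{Constant failure probability}

We use the Chernoff bound $\sum_{j\ge x}\lambda^j/j!\le(e\lambda/x)^x$, valid for $x\ge\lambda$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:constant}.}]
Suppose $\lambda\to\infty$, and let $L_0=\Phi^{-1}(-h)\in[\lambda,e\lambda]$. By Lemma~\ref{lem:reduction}, the formula for $M(\delta)$ follows once we show that $D(G)/L_0\to1$ in probability. Fix a small $\eps>0$. By Lemma~\ref{lem:reach}(b),
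\[
\Pr(D(G)\ge(1+\eps)L_0)\le Ce^{\Phi(L_0)-\Phi((1+\eps)L_0)}\le Ce^{-L_0\varphi(1+\eps)}\to0.
\]
For the other direction, assume $\lambda/s\to\gamma\in[0,\infty]$.

If $\gamma\le1$, then $\lambda-h=o(\lambda)$, and hence $L_0\sim\lambda$. The Chernoff bound for the lower tail of a Poisson variable gives
\[
\Pr(D(G)\le(1-\eps)\lambda)\le\frac1\rho\sum_{j\le(1-\eps)\lambda}\mu_j\le Ce^{\lambda-h-\eps^2\lambda/2}\to0.
\]
If $1<\gamma<\infty$, then $L_0/\lambda$ tends to a limit greater than $1$. For small $\eps$, the integer $\ell=\lceil(1-\eps)L_0\rceil$ therefore satisfies $\ell\ge\lambda$ and $\Phi(\ell)\le-(1+c)s$, and Lemma~\ref{lem:likely} applies. If $\gamma=\infty$, apply Lemma~\ref{lem:dense} with $z=\eps\lambda$.

It remains to locate the threshold. If $\lambda=o(\ln n)$, then $n$ words suffice by Corollary~\ref{cor:regimes}. If $\lambda/\ln n\to\infty$, then $M(\delta)$ is superpolynomial for every $\delta<1$, because $L_0\ge\lambda$. If $\lambda\sim\gamma\ln n$, then $M(\delta)=n^{y\ln r+o(1)}$ for every $\delta\in(0,1)$, where $y\ge\gamma$ solves~\eqref{eq:y} with $a=0$. That is, $y=\gamma$ for $\gamma\le1$, and $y\ln(e\gamma/y)=1$ for $\gamma>1$. So $y$ is continuous and strictly increasing in $\gamma$. It equals $1/\ln r$ at $\gamma=1/\ln r$ if $r\ge3$, and at $\gamma=2/(e\ln2)$ if $r=2$. In both cases $\frac\gamma2\,n\ln n=k^*$.
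\end{proof}

\subsection{Mutations}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mutation}.}]
Put $\sigma=a+t-1$ and $L_t=\Phi^{-1}(\sigma\ln n)$, so that $e\lambda\le L_t\le e\lambda+\sigma\ln n$. We first note that $L_t/\sigma\to\infty$, and hence $t=o(L_t)$. This is clear if $\lambda>\ln^{5/2}n$. Otherwise $L_t=O(\ln^{5/2}n)$, and $L_t/\sigma=\ln n/\ln(L_t/(e\lambda))\to\infty$. Fix $\eps\in(0,1)$.

\medskip
\emph{Upper bound.}
Let $P$ be a potential path from $1$ to $n$ with $j\ge L_t$ inner nodes, and let $H$ be its edge set with exactly $t$ edges removed. Since $t\ge1$, every path from $1$ to $n$ uses an edge outside $H$. A maximal run of such edges joins two nodes of $P$. Any two given nodes are joined by a path avoiding $H$ with probability at most $\rho$, since the probability of validity is nondecreasing in the number of nodes when $p$ is fixed. This event is independent of the edges in $H$. Therefore
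\[
\Pr(H\subseteq G)=\frac{p^{|H|}}{\rho}\Pr(G'\text{ is valid}\mid H\subseteq G')\le(j+2)^2p^{j+1-t}.
\]
Uniformly for $j\ge L_t$, we have $(j+2)^2\binom{j+1}{t}=e^{o(j)}$ and
\[
\binom Njp^{j+1-t}\le n^{t-1}e^{-\Phi(j)}\le n^{-a}e^{-(j-L_t)},
\]
where we used $\Phi'\ge1$ on $[e\lambda,\infty)$. A union bound gives
\[
\Pr(D_t(G)\ge(1+\eps)L_t)\le n^{-a}\sum_{j\ge(1+\eps)L_t}e^{-(j-L_t)+o(j)}=o(n^{-a}).
\]

\medskip
\emph{Lower bound.}
If $\lambda>\ln^{5/2}n$, then $L_t\sim e\lambda$, and the bound follows from $D_t\ge D$ and Lemma~\ref{lem:dense}. So assume $\lambda\le\ln^{5/2}n$. Put $\sigma_1=a$ and $\sigma_i=1$ for $2\le i\le t$, so that $\sum_i\sigma_i=\sigma$. Lay out disjoint intervals
\[
A_1,J_1,B_1,\ \dots,\ A_t,J_t,B_t
\]
from left to right in $\{1,\dots,n-1\}$. Take $A_1=\{1\}$, give every other $A_i$ and every $B_i$ the size $\lfloor n/\ln^3n\rfloor\le1/p$, and give $J_i$ the size $b_i=\lceil(1-\eps)N\sigma_i/\sigma\rceil$. These intervals fit because $t\le\ln n$. With $\ell_i=\lfloor(1-\eps)L_t\sigma_i/\sigma\rfloor$, we have
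\[
\Big(\frac{epb_i}{\ell_i}\Big)^{\ell_i}\ge\Big(\frac{e\lambda}{L_t}\Big)^{\ell_i}\ge n^{-(1-\eps)\sigma_i}.
\]
By Lemma~\ref{lem:crude}, the first triple has an $\ell_1$-crossing with probability at least $n^{-(1-\eps)a-o(1)}$. Each other triple has an $\ell_i$-crossing with probability at least $1-n^{-\eps+o(1)}$. These events are independent in $G'$, so they all occur with probability greater than $2n^{-a}$ for large $n$. They are increasing events, as is validity, so by Harris's inequality the same bound holds in $G$.

When they all occur, $t$ added edges join the crossings to one another and the last one to node $n$. Hence $D_t(G)\ge\sum_i\ell_i\ge(1-\eps-o(1))L_t$. Lemma~\ref{lem:reduction} now gives $\log_rM_t(n^{-a})\sim L_t$.

Finally, if $\lambda=O(1)$ and $t\sim\tau\log_r\ln n$, then $L_t\ln L_t\sim\tau\log_rn\cdot\ln\ln n$, so $L_t\sim\tau\log_rn$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:random}.}]
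Draw all $q$ pairs in advance, and let $H$ be the set of these pairs. Every cell descended from a sample $G$ is, ignoring labels, a subgraph of $G\cup H$. Any $i$ given pairs all lie in $H$ with probability at most $\big(q/\binom n2\big)^i=(pq/k)^i$. So a given path with $j$ inner nodes lies in $G'\cup H$ with probability at most $(p+pq/k)^{j+1}$. Since $\rho\ge p$,
\[
\Pr(D(G\cup H)\ge\ell)\le\Big(1+\frac qk\Big)\sum_{j\ge\ell}\frac{(\lambda')^j}{j!}\le\Big(1+\frac qk\Big)\Big(\frac{e\lambda'}{\ell}\Big)^\ell.
\]
A union bound over the $m$ samples completes the proof.
\end{proof}

\end{document}
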